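# A Short Proof of the $O(1/k^2)$ Complexity of MABCD/iMABCD for Two-Block Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen and Song recently stated an $O(1/k^2)$ bound for the inexact monotone accelerated block coordinate descent method (iMABCD), under the condition $\sum_k k\varepsilon_k<\infty$ on the subproblem tolerances. Their proof, like the earlier one of Cui, Sun and Toh for the non-monotone method, uses an auxiliary sequence of exact solutions and a chain of boundedness estimates. We give a self-contained proof that needs neither. Completing one square shows that the square root of the usual energy grows by at most $2\sqrt2\,k\varepsilon_k$ at iteration $k$, and summation gives the theorem. The argument covers singular proximal operators, treats the exact and inexact methods together, and does not require nonincreasing tolerances.

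**Keywords:** accelerated block coordinate descent; monotone step; inexact subproblems; iteration complexity

**MSC:** 65K05; 90C06; 90C25

## 1. Introduction

Many models in imaging, sparse regression and conic programming couple two blocks of variables through a smooth term and regularize each block separately. They take the form

$$
\min_{w=(u,v)\in\mathbb U\times\mathbb V}\ \theta(w):=h(w)+p(u)+q(v), \tag{1}
$$

where $\mathbb U,\mathbb V$ are Euclidean spaces, $h$ is convex with a Lipschitz continuous gradient, and $p,q$ are proper closed convex functions.

Accelerated block coordinate descent (ABCD) minimizes a model of $\theta$ over each block in turn and then extrapolates. Chambolle and Pock [1] obtained the rate $O(1/k^2)$ for least-squares coupling and exact subproblems. Sun, Toh and Yang [2] allowed errors after eliminating one block exactly. Cui, Sun and Toh [3] treated general $h$, with errors in both blocks. Chen, Chen and Song [4] then added the monotone step of Beck and Teboulle [5], which gives the exact method MABCD and its inexact version iMABCD. Their main result [4, Theorem 2] is that iMABCD retains the $O(1/k^2)$ rate when $\sum_k k\varepsilon_k<\infty$.

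For accelerated proximal gradient methods, results of this type are proved by absorbing the errors into the distance term of an energy [6,7]. For ABCD that distance is only a seminorm. It can vanish on the entire first block, and it is singular in applications such as [8]. The errors in the first block therefore cannot be absorbed in the usual way.

The proofs in [3,4], the only ones we know at this level of generality, handle this difficulty in several stages. They introduce the exact subproblem solutions and compare them with the computed ones. They bound an energy for the exact solutions, and then their distance to a minimizer. An estimate based on Clarke's mean value theorem recovers the first block, and a second energy argument finishes the proof. A recent analysis of inexact alternating minimization with quadratic coupling [9] also passes through an exact block minimizer.

This paper replaces these stages by one triangle inequality. The descent estimate in [3,4] discards a nonnegative square. Keeping that square controls the first-block error within the same iteration, and yields a descent inequality whose error term does not depend on the iterates (Lemma 2).

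The other ingredients are known, and we prove them where they are used. Adding the two block inequalities follows [1,3], and the energy and test point are those of FISTA and its monotone version [5,10]. Passing to the square root of an energy is a standard Gronwall-type device, and the final bound has the same shape as those in [6,7].

Section 2 describes the setting, the MABCD algorithm and its extrapolation step. Section 3 proves the complexity bound for iMABCD, with MABCD as a special case. Section 4 concludes.

### Notation Overview

For a self-adjoint operator $\mathcal T\succeq0$, we write $\|x\|_{\mathcal T}:=\|\mathcal T^{1/2}x\|$. This is a seminorm, so it obeys the triangle inequality. Table 1 lists the recurring symbols.

**Table 1.** Main notation.

| Symbol | Description |
|---|---|
| $\mathcal Q,\ \hat{\mathcal Q}$ | Lower and upper curvature operators of $h$ |
| $\mathcal D_1,\ \mathcal D_2$ | Diagonal blocks of $\hat{\mathcal Q}-\mathcal Q$ |
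| $\mathcal H$ | $\operatorname{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{22})$ |
| $w^k=(u^k,v^k)$ | Extrapolated point |
| $\tilde z^k=(\tilde x^k,\tilde y^k)$ | Output of the two subproblems |
| $\tilde w^k$ | Point kept by the monotone step |
| $\Delta(w)$ | Objective gap $\theta(w)-\min\theta$ |

## 2. Monotone ABCD

We work in the setting of [3,4]. Fix self-adjoint positive semidefinite operators $\mathcal Q,\hat{\mathcal Q}$ on $\mathbb U\times\mathbb V$ such that, for all $w,\bar w$,

$$
\begin{aligned}
h(w)&\ge h(\bar w)+\langle\nabla h(\bar w),w-\bar w\rangle+\tfrac12\|w-\bar w\|_{\mathcal Q}^2,\\
h(w)&\le h(\bar w)+\langle\nabla h(\bar w),w-\bar w\rangle+\tfrac12\|w-\bar w\|_{\hat{\mathcal Q}}^2=:\hat h(w;\bar w).
\end{aligned} \tag{2}
$$

Their blocks with respect to $\mathbb U\times\mathbb V$ are denoted by $\mathcal Q_{ij}$ and $\hat{\mathcal Q}_{ij}$.

**Assumption 1** ([3,4]). *We have $\hat{\mathcal Q}=\mathcal Q+\operatorname{Diag}(\mathcal D_1,\mathcal D_2)$ with self-adjoint $\mathcal D_1,\mathcal D_2\succeq0$, and the blocks $\hat{\mathcal Q}_{11},\hat{\mathcal Q}_{22}$ are positive definite.*

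The exact method is as follows.

---

**Algorithm 1** MABCD for problem (1) [4]

Start from $w^1=\tilde w^0\in\operatorname{dom}p\times\operatorname{dom}q$ and $t_1=1$. For $k=1,2,\dots$:

1. Compute $\tilde z^k=(\tilde x^k,\tilde y^k)$ from
$$
\tilde x^k=\arg\min_u\{p(u)+\hat h(u,v^k;w^k)\},\qquad
\tilde y^k=\arg\min_v\{q(v)+\hat h(\tilde x^k,v;w^k)\}.
$$
2. Choose $\tilde w^k\in\{\tilde z^k,\tilde w^{k-1}\}$ with the least value of $\theta$.
3. Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and
$$
w^{k+1}=\tilde w^k+\frac{t_k-1}{t_{k+1}}(\tilde w^k-\tilde w^{k-1})+\frac{t_k}{t_{k+1}}(\tilde z^k-\tilde w^k).
$$

---

Distances are measured with the possibly singular operator

$$
\mathcal H:=\operatorname{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{22})=\operatorname{Diag}(\mathcal D_1,\hat{\mathcal Q}_{22}).
$$

The first lemma records standard consequences of Step 3. They hold however $\tilde z^k$ and $\tilde w^k$ are chosen.

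**Lemma 1.** *Put $t_0:=0$, $s^0:=\tilde w^0$ and $s^k:=t_k\tilde z^k-(t_k-1)\tilde w^{k-1}$ for $k\ge1$. Then, for $k\ge1$,*

$$
t_k^2-t_k=t_{k-1}^2,\qquad \frac{k+1}{2}\le t_k\le k,\qquad t_kw^k=(t_k-1)\tilde w^{k-1}+s^{k-1}.
$$

**Proof.** All three claims are clear for $k=1$. The definition of $t_{k+1}$ gives $t_{k+1}^2-t_{k+1}=t_k^2$ and $t_k+\frac12\le t_{k+1}\le t_k+1$, which prove the first two. Multiplying the formula for $w^{k+1}$ by $t_{k+1}$ gives the third. $\square$

## 3. Inexact Monotone ABCD

The inexact method allows a residual in the optimality condition of each subproblem.

---

**Algorithm 2** iMABCD for problem (1) [4]

Given tolerances $\varepsilon_k\ge0$, run Algorithm 1 with Step 1 replaced by

$$
\begin{aligned}
\tilde x^k&=\arg\min_u\{p(u)+\hat h(u,v^k;w^k)+\langle\delta_u^k,u\rangle\},\\
\tilde y^k&=\arg\min_v\{q(v)+\hat h(\tilde x^k,v;w^k)+\langle\delta_v^k,v\rangle\},
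\end{aligned} \tag{3}
$$

where $\|\hat{\mathcal Q}_{11}^{-1/2}\delta_u^k\|\le\varepsilon_k$ and $\|\hat{\mathcal Q}_{22}^{-1/2}\delta_v^k\|\le\varepsilon_k$.

---

By Assumption 1, both objectives in (3) are proper, closed and strongly convex. The iterates are therefore well defined, and $\tilde z^k,\tilde w^k\in\operatorname{dom}\theta$.

We use the usual quadratic growth at a minimizer. If $x$ minimizes a proper function $f$ and $f-\frac12\|\cdot\|_{\mathcal T}^2$ is convex, then

$$
f(x)+\tfrac12\|u-x\|_{\mathcal T}^2\le f(u)\qquad\text{for all }u. \tag{4}
$$

Indeed, for $0<\lambda<1$ we have $f(x)\le f(x+\lambda(u-x))\le(1-\lambda)f(x)+\lambda f(u)-\frac12\lambda(1-\lambda)\|u-x\|_{\mathcal T}^2$. Subtract $f(x)$, divide by $\lambda$ and let $\lambda\downarrow0$.

The next lemma contains the whole error analysis.

**Lemma 2.** *Let Assumption 1 hold, suppose that (1) has a solution, and put $\Delta:=\theta-\min\theta$. Then, for every $k\ge1$ and $w=(u,v)\in\operatorname{dom}\theta$, the iterates of Algorithm 2 satisfy*

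$$
\sqrt{2\Delta(\tilde z^k)+\|w-\tilde z^k\|_{\mathcal H}^2}\ \le\ \sqrt{2\Delta(w)+\|w-w^k\|_{\mathcal H}^2}+2\sqrt2\,\varepsilon_k. \tag{5}
$$

**Proof.** Write $z=(x,y):=\tilde z^k$ and $g:=\hat h(\,\cdot\,;w^k)$, and set

$$
a:=u-x,\qquad b:=v-y,\qquad c:=v-v^k.
$$

Applying (4) to the two subproblems in (3) gives

$$
\begin{aligned}
p(x)+g(x,v^k)+\tfrac12\|a\|_{\hat{\mathcal Q}_{11}}^2&\le p(u)+g(u,v^k)+\langle\delta_u^k,a\rangle,\\
q(y)+g(x,y)+\tfrac12\|b\|_{\hat{\mathcal Q}_{22}}^2&\le q(v)+g(x,v)+\langle\delta_v^k,b\rangle.
\end{aligned} \tag{6}
$$

Since $g$ is quadratic with off-diagonal Hessian block $\hat{\mathcal Q}_{12}=\mathcal Q_{12}$,

$$
g(u,v^k)+g(x,v)-g(x,v^k)=g(w)-\langle a,\mathcal Q_{12}c\rangle.
$$

By (2), we also have $h(z)\le g(z)$ and $g(w)\le h(w)+\frac12\|w-w^k\|^2_{\operatorname{Diag}(\mathcal D_1,\mathcal D_2)}$. Add the inequalities in (6), insert these three relations, and bound the residual terms by the Cauchy–Schwarz inequality. This gives

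$$
\begin{aligned}
&2\Delta(z)+\|a\|_{\hat{\mathcal Q}_{11}}^2+2\langle a,\mathcal Q_{12}c\rangle+\|b\|_{\hat{\mathcal Q}_{22}}^2\\
&\qquad\le2\Delta(w)+\|w-w^k\|^2_{\operatorname{Diag}(\mathcal D_1,\mathcal D_2)}+2\varepsilon_k\big(\|a\|_{\hat{\mathcal Q}_{11}}+\|b\|_{\hat{\mathcal Q}_{22}}\big).
\end{aligned}
$$

Now complete the square by adding $\|c\|_{\mathcal Q_{22}}^2$ to both sides. With $\mathcal G:=\mathcal Q+\operatorname{Diag}(\mathcal D_1,0)\succeq0$, the result is

$$
\underbrace{2\Delta(z)+\|(a,c)\|_{\mathcal G}^2+\|b\|_{\hat{\mathcal Q}_{22}}^2}_{=:A^2}
\le
\underbrace{2\Delta(w)+\|w-w^k\|_{\mathcal H}^2}_{=:B^2}
+2\varepsilon_k\big(\|a\|_{\hat{\mathcal Q}_{11}}+\|b\|_{\hat{\mathcal Q}_{22}}\big), \tag{7}
$$

where $A,B\ge0$. The triangle inequality for $\|\cdot\|_{\mathcal G}$ controls the first block:

$$
\|a\|_{\hat{\mathcal Q}_{11}}=\|(a,0)\|_{\mathcal G}\le\|(a,c)\|_{\mathcal G}+\|(0,c)\|_{\mathcal G}=\|(a,c)\|_{\mathcal G}+\|c\|_{\mathcal Q_{22}}. \tag{8}
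$$

Because $\Delta\ge0$, we have $\|c\|_{\mathcal Q_{22}}\le B$ and $\|(a,c)\|_{\mathcal G}+\|b\|_{\hat{\mathcal Q}_{22}}\le\sqrt2A$. Hence (7) and (8) give

$$
A^2-B^2\le2\varepsilon_k(\sqrt2A+B)\le2\sqrt2\,\varepsilon_k(A+B).
$$

It follows that $A\le B+2\sqrt2\,\varepsilon_k$, the case $A+B=0$ being trivial. Finally, $\|(a,c)\|_{\mathcal G}^2\ge\|a\|_{\mathcal D_1}^2$, so the left side of (5) is at most $A$. $\square$

The complexity bound now follows as it does for exact FISTA.

**Theorem 1.** *Let Assumption 1 hold, let $w^*$ solve (1), and put $R:=\|\tilde w^0-w^*\|_{\mathcal H}$. For arbitrary tolerances $\varepsilon_i\ge0$, the iterates of Algorithm 2 satisfy*

$$
\theta(\tilde w^k)-\theta(w^*)\le\frac{2}{(k+1)^2}\Big(R+2\sqrt2\sum_{i=1}^k i\,\varepsilon_i\Big)^2,\qquad k\ge1. \tag{9}
$$

*In particular, if $\sigma:=\sum_{i=1}^\infty i\,\varepsilon_i<\infty$, then*

$$
\theta(\tilde w^k)-\theta(w^*)\le\frac{2\|\tilde w^0-w^*\|_{\mathcal H}^2+c_0}{(k+1)^2},\qquad k\ge1, \tag{10}
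$$

*with $c_0:=8\sqrt2\,R\sigma+16\sigma^2$. For Algorithm 1, (10) holds with $c_0=0$.*

**Proof.** With $s^k$ as in Lemma 1, define

$$
E_k:=2t_k^2\Delta(\tilde w^k)+\|w^*-s^k\|_{\mathcal H}^2,\qquad k\ge0,
$$

so that $E_0=R^2$. Fix $k\ge1$ and take $w:=(1-t_k^{-1})\tilde w^{k-1}+t_k^{-1}w^*\in\operatorname{dom}\theta$. Lemma 1 and the convexity of $\theta$ give

$$
t_k(w-\tilde z^k)=w^*-s^k,\qquad t_k(w-w^k)=w^*-s^{k-1},\qquad t_k^2\Delta(w)\le t_{k-1}^2\Delta(\tilde w^{k-1}).
$$

Step 2 ensures that $\Delta(\tilde w^k)\le\Delta(\tilde z^k)$. Multiplying (5) by $t_k$ therefore yields

$$
\sqrt{E_k}\le\sqrt{E_{k-1}}+2\sqrt2\,t_k\varepsilon_k.
$$

Summing these inequalities, we obtain

$$
2t_k^2\Delta(\tilde w^k)\le E_k\le\Big(R+2\sqrt2\sum_{i=1}^k t_i\varepsilon_i\Big)^2.
$$

Since $t_i\le i$ and $t_k\ge(k+1)/2$, this proves (9). Bounding the sum in (9) by $\sigma$ and expanding the square gives (10). Algorithm 1 is the case $\varepsilon_i\equiv0$. $\square$

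Estimate (10) is [4, Theorem 2], without the requirement made there that $\{\varepsilon_k\}$ be nonincreasing. The case $\varepsilon_i\equiv0$ is [4, Theorem 1], with the same constant.

**Remark 1.** The quantity $A^2$ in (7) exceeds the square of the left side of (5) by $\|(u-\tilde x^k,\,v-v^k)\|_{\mathcal Q}^2$. This is exactly the amount lost in the Cauchy–Schwarz step of [3, Equation (12)] and [4, Equation (11)]. Here it is dropped only after it has been used in (8).

**Remark 2.** The proof uses Step 2 only through $\theta(\tilde w^k)\le\theta(\tilde z^k)$. Theorem 1 thus holds for every selection rule with this property. The choice $\tilde w^k=\tilde z^k$ is the non-monotone method of Cui, Sun and Toh, so the same argument proves [3, Theorems 2 and 3].

## 4. Conclusions

The $O(1/k^2)$ complexity of MABCD and iMABCD follows from the one-step inequality (5) and one telescoping sum. No auxiliary exact iterates, generalized Hessians or preliminary boundedness estimates are needed. The constant $c_0$ depends only on $\|\tilde w^0-w^*\|_{\mathcal H}$ and $\sum_k k\varepsilon_k$, even when $\mathcal D_1$ is singular or zero.
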